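\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\REQ}{\mathrm{REQ}}
\newcommand{\CES}{\mathrm{CES}}
\newcommand{\hCES}{\widehat{\mathrm{CES}}}
\newcommand{\ABC}{\mathrm{ABC}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Human Benchmarks:\\ A Short Proof for the Anonymous Bayesian Combiner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rater equivalence of a classifier is the size of a human panel that predicts a held-out rater as well as the classifier does. Resnick, Kong, Schoenebeck, and Weninger proposed the Anonymous Bayesian Combiner for pooling a panel's labels. Their main theorem says that, as the number of items grows, it maximizes the panel's score and minimizes the rater equivalence under every proper scoring rule. We give a proof that rests on one chain of three inequalities: the combiner minimizes a nonnegative training loss, and training frequencies approach true probabilities in ratio. The proof does not use calibration, full support, or continuity or boundedness of the scoring rule. We also prove the conclusions about empirical rater equivalence directly, without inverting a random power curve. Three examples show in what sense the limits hold.
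\end{abstract}

\section{Introduction}

A university is testing an automated essay grader. Ten instructors have marked each essay in a sample, and they often disagree. An analyst reports that the grader predicts a held-out instructor's mark as well as a panel of four other instructors does. A skeptical dean asks how the four marks were pooled. If a better pooling rule would let two instructors do equally well, the report flatters the grader.

\citet{resnick} answer this objection with the \emph{Anonymous Bayesian Combiner} (ABC), which learns from the other items how a panel's labels predict the next label. Their main theorem, stated at the end of their Section~6.3, says that ABC cannot be beaten in the limit of many items. Under cross-entropy or any other proper scoring rule, it gives every panel size the highest possible score, and so gives every classifier the lowest possible rater equivalence.\footnote{Their other headline result, that scoring against one rater is unbiased for subjective utility, is immediate from the definition of that utility.}

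Their proof tracks ABC's \emph{predictions} and shows that they converge to the Bayesian posterior. That route leaves the task of passing from predictions to scores, and a proper scoring rule may be unbounded or discontinuous. We work with the scores from the start. Subtracting a proper score from a constant gives a nonnegative loss, which ABC minimizes exactly on its training data. If every training frequency is within a factor $\theta$ of the true probability, then so is every average of nonnegative losses, however large the losses are. Hence ABC's true loss is within a factor $\theta^2$ of the best possible, and the law of large numbers lets $\theta$ tend to $1$.

Our contributions are:
\begin{itemize}
\item A short, self-contained proof of the optimality theorem for all proper scoring rules (Section~\ref{sec:theory});
\item Direct proofs of its empirical counterparts, which account for ABC being trained and scored on the same rating matrix (Section~\ref{sec:practice});
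\item Examples that rule out stronger forms of convergence, including one showing that for cross-entropy the limit must be taken before averaging over training data (Section~\ref{sec:cases}).
\end{itemize}

\section{Related Work}

We first describe the existing proof and then the sources of our ingredients. The ingredients are standard, and each is proved below where it is used. What we add is the observation that they suffice for this theorem.

\subsection{The Original Proof}

The only earlier proof we know is in Appendix~E of \citet{resnick}. It rests on seven auxiliary statements. Three say that ABC is asymptotically calibrated, that the calibrated combiner maximizes power scores, and that it minimizes rater equivalence. Three give convergence of the empirical power scores, classifier score, and rater equivalence. The seventh is a lemma on inverses of random functions. Equivalences that are zero or out of range are treated separately.

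That argument assumes full support and, for the empirical conclusions, a well-behaved score and an increasing power curve. It also leaves two steps implicit: exchanging the limit with the score, and handling the dependence that ABC's training creates between items. Continuity supplies both steps for cross-entropy, but is not available for proper rules in general.

\subsection{Empirical Bayes and Loss Minimization}

ABC is a close relative of the ratio-of-frequencies estimator that \citet{robbins} proposed for binomial data. Almost sure convergence to the Bayes risk is the notion of empirical Bayes optimality used by \citet{martin}. That empirical frequencies minimize all proper losses at once is well known, and is central to work on U-calibration \citep{kleinberg,luo}.

The textbook additive analysis of a training-loss minimizer \citep[Lemma~8.2]{dgl} would handle bounded rules, but not cross-entropy. We use its multiplicative form, the usual argument that an optimum on a coreset is nearly optimal on the full data; see \citet[Theorem~2.1]{bachem}.

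\subsection{Leave-One-Out Evaluation}

A training-loss minimizer does no better on a point when that point is withheld. This fact appears in \citet{kearns} and \citet{mukherjee}. The latter also use it, as we do, to turn a bound in expectation into one in probability. Locating a crossing point by bracketing it is a standard consistency argument \citep[compare][Lemma~5.10]{vaart}.

\section{Modeling Raters, Scores, and Combiners}

We use the subjective utility model of \citet{resnick}. Let $\La$ be a finite set of labels and $\Delta_\La$ the set of distributions on it. There are $n\ge2$ i.i.d.\ items. Item $i$ has features $X_i$ and a response state $S_i\in\Delta_\La$. Given these, its \emph{row} $W_i\in\La^{k_w}$ consists of $k_w$ independent draws from $S_i$. Let $\nu$ be the distribution of a row. Permuting the columns leaves $\nu$ unchanged. One label is reserved for evaluation, so panel sizes $k$ run from $0$ to $K=k_w-1$. Throughout, terms with weight zero are omitted from sums.

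\begin{definition}[Proper Scoring Rule]
A function $\Score:\Delta_\La\times\La\to[-\infty,\infty)$ is \emph{proper} if, for all $q,q'\in\Delta_\La$,
\begin{equation}\label{eq:proper}
\sum_\ell q_\ell\,\Score(q',\ell)\le\sum_\ell q_\ell\,\Score(q,\ell)
\end{equation}
and the right side is finite. It is \emph{strictly proper} if equality forces $q'=q$.
\end{definition}

Finiteness is the usual regularity convention \citep{gneiting}. Cross-entropy, signed so that higher is better, is the strictly proper rule $\log q_\ell$. Agreement, which pays $1$ if $\ell$ is the mode of $q$ (with fixed tie-breaking) and $0$ otherwise, is proper and discontinuous.

\begin{definition}[Power Score]
A \emph{combiner} $f$ maps each sequence $b\in\La^k$, $0\le k\le K$, to a prediction $f(b)\in\Delta_\La$. Its \emph{power score} and the \emph{maximal power score} are
\[
p_f(k)=\E_{w\sim\nu}\,\Score\big(f(w_1,\dots,w_k),w_{k+1}\big),
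\qquad p^*(k)=\sup_f p_f(k).
\]
Linear interpolation extends any sequence of scores to a \emph{power curve} on $[0,K]$.
\end{definition}

A combiner that is randomized, or learned from other items, becomes a fixed $f$ once we condition on its coins and on the other rows. So its expected score is also at most $p^*(k)$.

\begin{definition}[Rater Equivalence]
A classifier $c$ has expected score $\CES=\E\,\Score(c(X_1),W_{11})$. Its \emph{rater equivalence} against a power curve $p$ is $\REQ(p,\CES)$, where
\[
\REQ(p,t)=\inf\{x\in[0,K]:p(x)\ge t\}.
\]
If the set is empty we record the value $K$, read as ``at least $K$.''\footnote{Theorem~\ref{thm:main} and its proof are unchanged if $\infty$ is recorded instead.}
\end{definition}

\begin{definition}[Anonymous Bayesian Combiner]
Let $\mu$ be a distribution on rows. Draw a row from $\mu$, and then draw $k+1$ of its entries without replacement. Let $Q_\mu(b,\ell)$ be the probability of seeing $b$ followed by $\ell$. \emph{ABC trained on $\mu$} maps $b$ to $Q_\mu(\cdot\mid b)$, or to a fixed default if $Q_\mu(b)=0$.

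Let $\hat\nu$ be the empirical distribution of all $n$ rows, and $\nu_i$ that of the rows other than row $i$. On item $i$, the algorithm uses $A_i$, which is ABC trained on $\nu_i$.
\end{definition}

This is the combiner in Algorithms~1 and~2 of \citet{resnick}, whose factorial formula computes the probabilities $Q_{\nu_i}$.

\section{Optimality of ABC: Theory}\label{sec:theory}

Fix a panel size $k$. A \emph{partition} $\pi$ is a list of $k+1$ distinct columns, the last of which is used for evaluation. Let $C=\max_\ell\Score(\delta_\ell,\ell)$, where $\delta_\ell$ is the point mass at $\ell$. The loss of $f$ on row $w$ under $\pi$ is
\[
h_\pi(f,w)=C-\Score\big(f(w_{\pi_1},\dots,w_{\pi_k}),w_{\pi_{k+1}}\big).
\]
Taking $q=\delta_\ell$ in \eqref{eq:proper} shows that no score exceeds $C$, so losses are nonnegative. Let $h(f,w)$ be the average of $h_\pi(f,w)$ over all partitions, and let
\[
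R_\mu(f)=\sum_w\mu(w)\,h(f,w).
\]
Since the columns are exchangeable, $R_\nu(f)=C-p_f(k)$. Put $R^*=\inf_f R_\nu(f)=C-p^*(k)$.

\begin{claim}[ABC Minimizes Its Training Loss]\label{claim:min}
For every $\mu$, ABC trained on $\mu$ minimizes $R_\mu$, and the minimum is finite. In particular, $R^*<\infty$.
\end{claim}

\begin{proof}
We have $R_\mu(f)=C-\sum_b Q_\mu(b)\sum_\ell Q_\mu(\ell\mid b)\,\Score(f(b),\ell)$. Apply \eqref{eq:proper} to each inner sum.
\end{proof}

\begin{theorem}[ABC Is Optimal; \citealp{resnick}]\label{thm:main}
For every proper scoring rule and every $k\le K$, almost surely
\[
\max_{i\le n}\,\big|p_{A_i}(k)-p^*(k)\big|\to0\qquad\text{as }n\to\infty.
\]
Thus ABC's limiting power curve is the maximal curve $p^*$. Its rater equivalence is minimal: $\REQ(p^*,\CES)\le\REQ(p_f,\CES)$ for every combiner $f$ and every classifier.
\end{theorem}

\begin{proof}
Fix $\theta>1$. Let $G_i$ be the event that
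\begin{equation}\label{eq:ratio}
\theta^{-1}\nu(w)\le\nu_i(w)\le\theta\,\nu(w)\qquad\text{for all rows }w,
\end{equation}
and let $G=G_1\cap\dots\cap G_n$. There are finitely many possible rows, those with $\nu(w)=0$ almost surely never occur, and $|\nu_i(w)-\hat\nu(w)|\le1/(n-1)$. By the strong law of large numbers, almost surely $G$ holds for all large $n$.

On $G_i$, nonnegativity of the losses and Claim~\ref{claim:min} give, for every $f$,
\begin{equation}\label{eq:chain}
R_\nu(A_i)\;\le\;\theta R_{\nu_i}(A_i)\;\le\;\theta R_{\nu_i}(f)\;\le\;\theta^2R_\nu(f).
\end{equation}
So $R^*\le R_\nu(A_i)\le\theta^2R^*$, and letting $\theta\downarrow1$ along a sequence proves the convergence. Finally, $p_f\le p^*$ at the integers and hence on $[0,K]$, so $p^*$ reaches any level no later than $p_f$ does.
\end{proof}

\begin{remark}[Calibration as a By-Product]\label{rem:cal}
On $G_i$, the distributions $Q_{\nu_i}$ and $Q_\nu$ agree within a factor $\theta$. So for every $b$ of positive probability, $A_i(b)$ is within a factor $\theta^2$ of the Bayesian posterior $Q_\nu(\cdot\mid b)$. By Claim~\ref{claim:min}, this limiting combiner has power curve $p^*$. The power score of the limit therefore equals the limit of the power scores.
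\end{remark}

\section{Optimality of ABC: Practice}\label{sec:practice}

The proof in \citet{resnick} also draws conclusions about the numbers an analyst computes. The \emph{empirical power score} $\hat p_f(k)$ averages the score of $f$ over the $n$ rows and over a nonempty set of partitions; they sample at most 200. The score $\hat p_{\ABC}(k)$ is defined in the same way, with $A_i$ used on row $i$. The \emph{empirical classifier score} $\hCES$ averages the classifier's score over the rows and the chosen evaluation columns.

\subsection{Does the Empirical Power Curve Converge?}

The terms of $\hat p_{\ABC}(k)$ are dependent, because each row helps to train the combiner used on every other row. Intuitively, this does no harm because the held-out loss cannot fall much below $R^*$, while its mean is not much above $R^*$.

\begin{claim}[Empirical Power Scores Reach the Maximum]\label{claim:emp}
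For every proper scoring rule, every $k\le K$, and any choice of partitions, $\hat p_{\ABC}(k)\to p^*(k)$ in probability.
\end{claim}

\begin{proof}
Keep $\theta$, $G_i$, and $G$ from above, so $\Pr[G]\to1$. On $G$, the bounds \eqref{eq:ratio} also hold for $\hat\nu$, which is the average of the $\nu_i$.

First suppose that all partitions are used, so the empirical loss is $L=\frac1n\sum_i h(A_i,W_i)$. Let $A$ be ABC trained on $\hat\nu$. Two uses of Claim~\ref{claim:min} give
\[
\sum_j h(A,W_j)\le\sum_j h(A_i,W_j)\le h(A_i,W_i)+\sum_{j\ne i}h(A,W_j).
\]
The left side is finite, so $h(A,W_i)\le h(A_i,W_i)$. Hence $L\ge R_{\hat\nu}(A)\ge R^*/\theta$ on $G$. In the other direction, $W_i$ is independent of $(A_i,G_i)$, so by \eqref{eq:chain},
\[
\E[h(A_i,W_i)\ind_G]\le\E[h(A_i,W_i)\ind_{G_i}]=\E[R_\nu(A_i)\ind_{G_i}]\le\theta^2R^*.
\]
Thus $(L-R^*/\theta)\ind_G$ is nonnegative and has mean at most $(\theta^2-1/\theta)R^*+o(1)$. Since $\theta$ can be arbitrarily close to $1$, Markov's inequality gives $L\to R^*$ in probability.

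Now allow any set of partitions. On $G$, the rows that occur are exactly those with $\nu(w)>0$. For such $w$, let $A^w$ be ABC trained after deleting one copy of $w$. The empirical loss under $\pi$ is $\sum_w\hat\nu(w)h_\pi(A^w,w)$, which is within a factor $\theta$ of $\sum_w\nu(w)h_\pi(A^w,w)$. Rearranging $w$ changes neither $\nu(w)$ nor $A^w$, because ABC uses only the label counts of its training rows. So the last sum is the same for every $\pi$. On $G$, the average loss over any set of partitions is therefore within a factor $\theta^2$ of $L$, and it too converges to $R^*$ in probability.
\end{proof}

\subsection{Does the Empirical Rater Equivalence Converge?}

Let $r^*=\REQ(p^*,\CES)$ be the minimal rater equivalence. Let $d$ be the length of the set $\{x\in[0,K]:p^*(x)=\CES\}$. Then $d=0$ unless the curve is flat at exactly the classifier's score. In particular, $d=0$ in every case treated by \citet{resnick}.

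\begin{claim}[Empirical Rater Equivalence Reaches the Minimum]\label{claim:req}
For every proper scoring rule, fixed combiner $f$, and $\varepsilon>0$, with probability tending to $1$,
\[
r^*-\varepsilon\le\REQ(\hat p_{\ABC},\hCES)\le r^*+d+\varepsilon
\qquad\text{and}\qquad
r^*-\varepsilon\le\REQ(\hat p_f,\hCES).
\]
\end{claim}

\begin{proof}
Write $t=\CES$. Scores are bounded above and there are finitely many partitions, so the strong law gives $\hCES\to t$ and $\hat p_f(k)\to p_f(k)\le p^*(k)$, with $-\infty$ allowed as a limit. If $t=-\infty$, then $r^*=0$ and $\hat p_{\ABC}(0)\ge\hCES$ with probability tending to $1$, which suffices.

Let $t$ be finite and $\eta>0$. By Claim~\ref{claim:emp}, with probability tending to $1$, the curves $\hat p_{\ABC}-\hCES$ and $p^*-t$ differ by at most $\eta$ at the integers, and hence on $[0,K]$. Then
\[
\{p^*\ge t+\eta\}\subseteq\{\hat p_{\ABC}\ge\hCES\}\subseteq\{p^*\ge t-\eta\},
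\]
so $\REQ(p^*,t-\eta)\le\REQ(\hat p_{\ABC},\hCES)\le\REQ(p^*,t+\eta)$. The second inclusion needs only an upper bound on the empirical curve, so it holds for $\hat p_f$ as well.

A combiner can ignore a label, so $p^*$ is nondecreasing and $\REQ(p^*,s)$ is the length of $\{p^*<s\}$. As $\eta\downarrow0$, the two bounds therefore tend to $r^*$ and $r^*+d$.
\end{proof}

The same lower bound holds for a learned or randomized competitor whose empirical power scores converge in probability to its limiting expected scores. For cross-entropy, we can also add that an increasing power curve need not be assumed in the nondegenerate case.

\begin{remark}[Strictly Proper Rules Give $d=0$]
Suppose that the rule is strictly proper, every state gives every label positive probability, and the state $S$ is not almost surely constant. Choose $\ell$ with $S_\ell$ nonconstant, and let $m_j=\E S_\ell^{\,j}$. After $j$ copies of $\ell$, the posterior probability of another is $m_{j+1}/m_j$, which is strictly increasing in $j$ by Cauchy--Schwarz. So the $k$-label posterior differs from the $(k+1)$-label posterior on an input of positive probability, and $p^*(k)<p^*(k+1)$.
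\end{remark}

\section{Case Studies}\label{sec:cases}

Three synthetic cases with binary labels show why the results take the form they do. None is used in the proofs above.

\subsection{An Unseen Label Sequence}

Use cross-entropy, and let every state give both labels positive probability. For every $n$, there is a positive probability that all labels in the matrix are positive except for the evaluation label of item~1. Then $A_1$ assigns that label probability zero. So ABC's expected score, \emph{averaged over training matrices}, is $-\infty$ for every $n$.

\citet{resnick} define power scores as limits of expectations. If that expectation is read as including ABC's training rows, the theorem is false for cross-entropy. Their proof passes to the limiting combiner first, and that is the reading established by Theorem~\ref{thm:main} and Remark~\ref{rem:cal}. For bounded rules, Theorem~\ref{thm:main} and bounded convergence give the other reading too.

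\subsection{A Tied Vote}

Use agreement with $k_w=1$ and $k=0$, and let the labels be marginally fair coin flips, so that $p^*(0)=1/2$. Almost surely, the two label counts are tied for infinitely many $n$. At a tie, removing any label leaves the opposite label in the majority, so $\hat p_{\ABC}(0)=0$. This is a familiar failure of leave-one-out evaluation \citep{kohavi}. It shows that Claim~\ref{claim:emp} cannot be strengthened to almost sure convergence, even though ABC's predictions converge almost surely.

\subsection{A Flat Power Curve}

Use agreement with $k_w=2$ and all partitions. Let the probability of a positive label be $0.5$ or $0.9$, with equal chance. The next label is positive with probability $7/10$ a priori, $17/30$ after a negative label, and $53/70$ after a positive one. So $p^*(0)=p^*(1)=0.7$, and for large $n$ both empirical power scores equal the fraction of positive labels.

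A classifier that outputs negative in state $0.5$ and positive in state $0.9$ also has $\CES=0.7$. It beats the empirical curve exactly when negative labels outnumber positive ones on the items in state $0.5$. Its empirical rater equivalence is therefore $0$ or ``at least $1$,'' each with limiting probability $1/2$. The term $d$ in Claim~\ref{claim:req} cannot be dropped.

\section{Discussion}

The optimality of ABC needs two facts about the score: truthful predictions maximize it, and, as a consequence, it is bounded above. It needs two facts about the data: rows are i.i.d.\ from a finite set, and columns are exchangeable. Like the original theorem, our results concern proper scores averaged over items, and make no claim about measures such as AUC or F1.

\subsection*{Summary and Takeaways}

\begin{itemize}
\item ABC is an \textbf{exact minimizer of training loss} for every proper scoring rule.
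\item Comparing frequencies with probabilities \textbf{in ratio} turns that fact into asymptotic optimality, through the single chain \eqref{eq:chain}.
\item The \textbf{empirical rater equivalence} converges in probability to the minimal one, unless the power curve is flat at the classifier's score.
\end{itemize}

\end{document}
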